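\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Variable-Length Secret Key Agreement from Memoryless Sources in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties observe $n$ i.i.d.\ samples of a known finite source $(X,Y)$ and agree on a variable-length key through a public discussion, which is all that the eavesdropper sees. Known schemes reach the average length $nI(X;Y)-O(\log n)$ by releasing information gradually, which in general takes roughly $\sqrt n$ rounds or more. We show that for every finite source this length is achievable in $(\log n)^{O(1)}$ rounds, with polynomially small error. Given a small precomputed table, the scheme needs only polynomially many arithmetic operations. It runs an entropy coder inside a secure two-party computation, and draws the necessary oblivious transfers from the source itself at almost no loss of key. We also show that the i.i.d.\ assumption cannot be dropped: some sources with mutual information $I$ need $\Omega(I/\log I)$ rounds to come within a logarithmic gap of $I$.
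\end{abstract}

\section{Introduction}

Alice and Bob hold correlated random variables $X$ and $Y$, and talk in public to produce a long common key about which a listener knows nothing. For $n$ i.i.d.\ samples, the best rate is $I(X;Y)$ \cite{maurer,ac}. When the information density has positive variance, a fixed-length key with a small constant error falls short of $nI(X;Y)$ by order $\sqrt n$ bits \cite{htw}.

Variable-length keys avoid this loss. Li and Anantharam \cite{la} showed that their average length can be within a logarithmic gap of the mutual information for every source. Zhou and Li \cite{zl} introduced the randomly-stopped keys used here and reduced the gap. They gave schemes with one or two rounds for sources in which $X=Y$ always or often. For other sources they rely on the scheme of \cite{la}, where Alice halves a list of candidates until Bob recognizes her value.

Such incremental schemes (see also \cite{yh,htw,tvw}) need much interaction. Bob's stopping time is governed by the information density, which in general neither party knows, and which fluctuates by order $\sqrt n$. Steps of $\Delta$ bits therefore waste about $\Delta$ bits of key and take about $\sqrt n/\Delta$ rounds. Even for the binary symmetric source and with unlimited computation, we know of no earlier scheme in which the product of the gap and the number of rounds is $o(\sqrt n)$.

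In this paper, we show that this tradeoff is not inherent for memoryless sources. For every fixed finite source and every $a>0$, the average length
\[
nI(X;Y)-O(\log n)
\]
is achievable with error $n^{-a}$ in $O((\log n)^C)$ rounds, where $C$ is an absolute constant (Theorem~\ref{thm:main}). Given a table of polylogarithmic size, the scheme takes polynomially many arithmetic operations, whereas the lists in \cite{la} are exponentially long.

For general sources, on the other hand, the tradeoff is inherent. In the worst case, $r$ rounds give no more than the information density rounded down to one of $r$ levels, up to a logarithmic term (Theorem~\ref{thm:converse}). In particular, when the variance is positive, there is a source with nearly the same information spectrum as $(X^n,Y^n)$ that needs $\Omega(\sqrt n/\log n)$ rounds for a logarithmic gap. Thus the information spectrum, which governs the key length, does not determine the number of rounds.

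As an example of the method, suppose that Alice holds a bit $u$ to which Bob assigns $\PP(u=0)=3/4$. If she knew this probability, she could encode $u=0$ with $\log(4/3)$ bits. But Bob cannot announce his probabilities, since they would reveal the data from which the key is to be made. Instead, Alice draws $g$ uniformly from $\{0,\dots,11\}$. A secure computation gives Bob the two-bit number $R$, equal to $g\bmod 3$ if $u=0$ and to $3$ if $u=1$. Bob learns $u$ at once. The rest of $g$ has $4$ or $12$ possible values, and is sent much later, packed with many other such remainders. As $g$ then becomes key material, the net cost is $2+\log4-\log12=\log(4/3)$ for $u=0$, and $2$ for $u=1$. These are the ideal code lengths.

Secure computation consumes oblivious transfers (OTs), which the parties do not have. We make them from the source, and use the same coder to pay for the discussion that this requires. Polarization ensures that few bits need the coder, so each stage makes more OTs than it consumes. After $O(\log n)$ stages the whole source has been processed. The proof of one standard lemma is deferred to the appendix.

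\subsection*{Other Previous Works}

The scheme closest in structure is that of Chou, Bloch and Abbe \cite{cba}. They attain the first-order rate with polar codes, encrypting the unpolarized bits with a seed that is passed from block to block. Rounds have been studied under a limit on the amount of communication in \cite{lcv,bggs,gs}. We impose no such limit.

Our components are known. The secure computation is that of \cite{gmw} with precomputed OTs \cite{beaver}. Making an OT from erasures in pairs of noisy symbols goes back to \cite{ck,cmw}. The coder in the example is bits-back coding \cite{fh} with the arithmetic of asymmetric numeral systems \cite{duda}. Our converse uses the testing argument of \cite{tw} and random two-source extractors \cite{cg}. The new idea is to use secure computation to save rounds of reconciliation, and to make it sustain itself without spending key.

\subsection*{Notations}

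We use base-$2$ logarithms, $[m]:=\{1,\dots,m\}$ and $X^n:=(X_1,\dots,X_n)$. The length of a string $k$ is $|k|$, and the sum of the values of a nonnegative function $f$ is $|f|$. The information density is $\imath(x;y):=\log\frac{p_{X,Y}(x,y)}{p_X(x)p_Y(y)}$. A random matrix has i.i.d.\ uniform entries in $\mathbb F_2$.

\section{Secret Keys and the Cost of a Discussion}

We use the setting of \cite{zl}. A random $K\in\{0,1\}^*$ is a \emph{randomly-stopped bit sequence} if each bit is a fair coin, given that it exists and given the earlier bits. This implies $\PP(K=k)\le2^{-|k|}$.

Alice and Bob have private randomness and take turns to send discrete messages $W_1,W_2,\dots$, starting with Alice. The whole discussion is denoted by $W$. A scheme has \emph{$r$ rounds} if it never sends more than $r$ messages. Consecutive transmissions by one party count as one message. At the end the parties output $K_A$ and $K_B$. The scheme \emph{achieves $(\epsilon,\ell)$} if there is an ideal key $K$, jointly distributed with the execution and randomly-stopped given each value of $W$, such that the event $\mathcal M:=\{K_A=K_B=K\}$ satisfies
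\[
\PP(\mathcal M)\ge1-\epsilon,\qquad \EE[|K|\ind\{\mathcal M\}]\ge\ell .
\]
Every scheme has $\ell\le I(X;Y)+\log3+1$ \cite[Proposition 3]{zl}.

We will use the following form of privacy amplification \cite{bbcm}. It charges only $c(W)$ bits for a discussion that may be much longer.

\begin{lem}\label{lem:cost}
Let Alice know a finite random variable $A$, with $-\log p_A\le h_{\max}$ on its support. Suppose that after a discussion $W$, Bob's estimate of $A$ is correct on an event $\mathcal E$, and that
\begin{equation}
\PP(W=w,\,\mathcal E\mid A=\alpha)\le q(w)2^{c(w)}\quad\text{for all }\alpha,w,\label{eq:cost}
\end{equation}
where $q$ is a probability mass function and $c$ takes nonnegative integer values. Then for every integer $s\ge0$, one more transmission by Alice achieves
\[
\epsilon=\PP(\mathcal E^c)+\sqrt{(h_{\max}+1)2^{-s}},\qquad
\ell=H(A)-\EE[c(W)]-s-1-\epsilon h_{\max}.
\]
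The length of the ideal key is a function of the discussion.
\end{lem}
\begin{IEEEproof}
Write $A$ as a binary vector. Alice sends $h:=\lfloor-\log p_A(A)\rfloor$ and a random matrix $F$ with $L:=\max\{h-c(W)-s,0\}$ rows. She outputs $FA$, and Bob applies $F$ to his estimate.

Let $\mu_{w,h}(\alpha)$ be the probability that $A=\alpha$, $\mathcal E$ occurs and $(w,h)$ is sent. By \eqref{eq:cost}, $\mu_{w,h}\le2^{c(w)-h}q(w)$. Consider the $\ell_1$ distance between the image of $\mu_{w,h}$ under $F$ and the uniform measure of the same mass. It is zero if $L=0$. Otherwise, distinct vectors collide with probability $2^{-L}$, so by the Cauchy--Schwarz inequality its mean is at most
\[
\Big(2^L\sum_\alpha\mu_{w,h}(\alpha)^2\Big)^{1/2}\le\big(2^{-s}q(w)|\mu_{w,h}|\big)^{1/2}.
\]
The sum over $(w,h)$ is at most $\sqrt{(h_{\max}+1)2^{-s}}$. A maximal coupling for each $(w,h,F)$ now gives a $K$ that is uniform on $\{0,1\}^L$ given the discussion, with $\PP(\mathcal E,\,K=FA)\ge1-\epsilon$. Such a $K$ is randomly-stopped given the discussion. Finally, $\EE[L\ind\{\mathcal M\}]\ge\EE[L]-\epsilon h_{\max}$.
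\end{IEEEproof}

\section{Oblivious Transfer Model}

In this section the parties are given OTs. An \emph{OT} consists of two bits $(\rho_0,\rho_1)$ held by Alice and two bits $(\sigma,v)$ held by Bob. It is \emph{correct} if $v=\rho_\sigma$.

We recall how OTs are used to evaluate a circuit \cite{gmw,beaver}. Each wire is represented as the XOR of two shares, one for each party. The shares of an input are its value and zero. XOR and NOT gates are evaluated locally. An AND gate requires two products of a bit $e$ of Alice with a bit $f$ of Bob. For each product they take a fresh OT and send
\[
e':=e\oplus\rho_0\oplus\rho_1,\qquad f':=f\oplus\sigma .
\]
If the OT is correct, then $\rho_{f'}$ and $v\oplus e'f$ are shares of $ef$. The number of rounds is proportional to the depth. We need two properties of an evaluation with correct OTs. Both follow by induction over the products.
\begin{itemize}
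\item[(P1)] The bits $\sigma$ that are used are determined by Bob's inputs, Alice's bits $\rho_0,\rho_1$ and the discussion. Indeed, $f$ is a function of Bob's inputs, the discussion and the earlier values $v=\rho_\sigma$, and then $\sigma=f\oplus f'$.
\item[(P2)] If Bob later learns Alice's inputs, he can compute $(\rho_0,\rho_1)$ for every OT used. Indeed, $e$ is a function of her inputs, the discussion and her earlier OT bits, and then $\rho_{1-\sigma}=v\oplus e\oplus e'$.
\end{itemize}

We also need polarization at polynomial speed. For a bit $U$ and a finite random variable $V$, let $Z(U|V):=\EE[2\sqrt{p_{U|V}(0|V)p_{U|V}(1|V)}]$. The best guess of $U$ from $V$ fails with probability at most $Z(U|V)$, and $H(U|V)\ge Z(U|V)^2$ \cite{arikan}. For $b=2^t$ i.i.d.\ copies of $(U,V)$, the polar transform is the bijection $\tilde U^b:=U^b\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes t}$ over $\mathbb F_2$. Put $Z_i:=Z(\tilde U_i|\tilde U^{i-1},V^b)$. Given a precision $\lambda$, call the index $i$ \emph{low} if $Z_i\le2^{-\lambda}$, \emph{high} if $Z_i^2\ge1-2^{-\lambda}$, and \emph{middle} otherwise. The following is a variant of the bounds in \cite{gx}, and is proved in the appendix.

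\begin{lem}\label{lem:polar}
For $\lambda\ge2$ and $0<\delta<1$ there is a power of two $b\le(\lambda/\delta)^{O(1)}$, with an absolute exponent, such that at most $\delta b$ indices are middle for every $p_{U,V}$.
\end{lem}

We now give the coder. Alice may use private uniform bits, called \emph{pad bits}. They will become part of the variable $A$ of Lemma~\ref{lem:cost}, so their number is subtracted from the cost.

\begin{lem}\label{lem:transfer}
There is an absolute positive integer $\beta$ with the following property. Let $(D_j,V_j)_{j\le m}$ be i.i.d.\ and finite, where Alice holds $D_j\in\{0,1\}^d$ and Bob holds $V_j$. Let $\lambda\ge2$ be an integer with $md\le2^\lambda$, and put $M:=(\lambda d)^\beta$. There is a protocol with a fixed schedule, called a \emph{transfer}, that uses at most $M$ rounds, at most $(m+M)/8$ OTs, and $O(md+M)$ message and pad bits. Bob sends only the bits $f'$. At the end Alice has a string $\Sigma$ of $O(md+M)$ bits, and Bob has an estimate $\hat D^m$ and an integer $0\le\tau\le|\Sigma|$, such that:
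\begin{enumerate}
\item Bob's circuit inputs and $\tau=\tau(\hat D^m,V^m)$ are functions of $(\hat D^m,V^m)$.
\item If the OTs are correct, then $\hat D^m=D^m$ outside an event that depends only on $(D^m,V^m)$ and has probability at most $md2^{-\lambda}$.
\item If the OTs are correct and $\hat D^m=D^m$, then Bob knows all but the last $\tau$ bits of $\Sigma$. From $\Sigma$ he can compute the pad bits and Alice's bits in every OT used.
\item If Alice uses $\gamma_0$ pad bits and sends $c_0$ bits besides the bits $e'$, then
\[
c_0-\gamma_0+\EE[\tau(D^m,V^m)]\le mH(D_1|V_1)+10 .
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The $d$ coordinates are treated in order. The side information for coordinate $l$ of $D_j$ is $V_j$ together with the first $l-1$ coordinates. Alice divides the $m$ bits of this coordinate into blocks of length $b$ and applies the polar transform to each block. The indices $1,\dots,b$ are handled in order, in all blocks in parallel. The fewer than $b$ leftover bits are not transformed and are treated as middle.

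Let $u$ be the current bit. Let $\pi$ be its conditional distribution given the side information and the earlier bits of its block, which Bob computes from his estimates. He takes $\pi$ uniform if those estimates are impossible. If the index is low, he guesses the more likely value. If it is high, Alice sends $u$. If it is middle, Bob sets
\[
a_0:=\lfloor(2^\lambda-2)\pi(0)\rfloor+1,\qquad a_1:=2^\lambda-a_0 ,
\]
so that $a_i\ge\max\{1,(2^\lambda-2)\pi(i)\}$ for $i=0,1$. Alice reads $2\lambda$ pad bits as an integer $g$. They evaluate a circuit of size $O(\lambda^2)$ for
\[
R:=ua_0+(g\bmod a_u),\qquad z:=\lfloor g/a_u\rfloor .
\]
Alice sends her $\lambda$-bit share of $R$, and Bob decides that $u=\ind\{R\ge a_0\}$. The number $z$ stays shared. Bob knows that it is less than $s:=\lceil2^{2\lambda}/a_u\rceil$.

Let $(z_i,s_i)_{i\le t}$ be the values for all the middle bits. The parties finally compute shares of the $2\lambda t$-bit expansion of
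\[
\Gamma:=\sum_{i\le t}z_i\prod_{j<i}s_j\;<\;\prod_{i\le t}s_i .
\]
Let $\Sigma$ be Alice's share, and let $\tau:=\lceil\sum_i\log s_i\rceil$.

Claims 1 and 2 are immediate, since with correct OTs the first wrong decision must occur at a low index. For claim 3, all but the last $\tau$ bits of $\Gamma$ are zero, so the two shares agree there. Given $\Sigma$, Bob finds $\Gamma$, then each $z$, and then each $g=a_uz+R-ua_0$. He now knows all of Alice's inputs, and (P2) applies.

For claim 4, a high bit contributes $1$, which exceeds its conditional entropy by at most $2^{-\lambda}$. A middle bit contributes
\[
\lambda-2\lambda+\log s\le\log\frac{2^\lambda+1}{a_u}\le-\log\pi(u)+\log\frac{2^\lambda+1}{2^\lambda-2}\le-\log\pi(u)+9\cdot2^{-\lambda}.
\]
Take expectations and apply the chain rule. The excess is at most $9md2^{-\lambda}\le9$, and rounding $\tau$ adds at most $1$.

It remains to count OTs and rounds. Compute $\Gamma$ along a balanced binary tree, of depth at most $\lambda$. Each node forms $\Gamma_{\rm left}+s_{\rm left}\Gamma_{\rm right}$, where Bob supplies the product $s_{\rm left}$ of the $s_i$ in the left subtree. The numbers on one level have $O(\lambda t)$ bits in total. Addition and multiplication of $k$-bit integers have circuits of size $O(k\log^2k)$ and depth $O(\log k)$ \cite{ss}, \cite[Ch.~3]{wegener}. Hence this circuit has depth $\lambda^{O(1)}$, and the whole transfer uses at most $t\lambda^{\beta_0}$ OTs for an absolute $\beta_0\ge1$. Take $b$ from Lemma~\ref{lem:polar} with $\delta=1/(8d\lambda^{\beta_0})$. Then $t\le d(\delta m+b)$, so
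\[
t\lambda^{\beta_0}\le m/8+db\lambda^{\beta_0}.
\]
The number of rounds is at most $db\lambda^{O(1)}$. Since $b\le(\lambda d)^{O(1)}$, all the stated bounds hold for a large enough $\beta$.
\end{IEEEproof}

\section{Memoryless Source Model}

We now remove the supply of OTs. In this section, implied constants may depend on $p_{X,Y}$ and $a$.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $p_{X,Y}$ on finite alphabets and $a>0$. For $n\ge2$ i.i.d.\ samples, there is a scheme with $O((\log n)^C)$ rounds that achieves
\[
\epsilon=n^{-a},\qquad \ell=nI(X;Y)-O(\log n).
\]
The length of its ideal key is a function of the discussion. Given a table of $(\log n)^{O(1)}$ bits that depends only on $p_{X,Y}$, $a$ and $n$, the scheme runs in polynomial time, with real arithmetic at unit cost.
\end{thm}

The gap has the same order as in \cite[Theorem 8]{zl} and \cite[Theorem 1]{la}. Since the key length is public, the key stays secret when its length is revealed.

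We may assume that all symbols have positive probability. Suppose first that any two rows $p_{Y|X}(\cdot|x)$ are equal or have disjoint supports. Then the row $\bar X:=p_{Y|X}(\cdot|X)$ is also a function of $Y$, and $I(X;Y)=H(\bar X)$. The theorem follows from Lemma~\ref{lem:cost} with $A=\bar X^n$, an empty discussion and $s=O(\log n)$. From now on, we fix two symbols $x,x'$ whose rows are distinct and have intersecting supports.

We first turn $O(\lambda)$ samples into one OT. For integer constants $\kappa_0,\kappa_1,\kappa_2$ chosen below, a \emph{$\lambda$-unit} $(\mathbf X,\mathbf Y)$ consists of $\kappa_2\lambda$ pairs of samples. A pair is \emph{special} if Alice's symbols in it are $(x,x')$ or $(x',x)$. The \emph{ideal variables} of the unit are defined as follows.
\begin{itemize}
\item If there are at least $\kappa_1\lambda$ special pairs, let $B\in\{0,1\}^{\kappa_1\lambda}$ record the orders of the first $\kappa_1\lambda$ of them. Let $S$ be $\mathbf X$ with these pairs replaced by $(x,x')$. Otherwise let $B=0$ and $S=\mathbf X$.
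\item Position $i\in[\kappa_1\lambda]$ is \emph{erased} if Bob's two symbols in the $i$-th special pair are equal. The unit is \emph{regular} if it has at least $\kappa_1\lambda$ special pairs, at least $\kappa_0\lambda$ erased positions and at least $\kappa_0\lambda$ unerased positions. This depends only on $(S,\mathbf Y)$.
\item Bob draws a fair bit $\sigma$ and two disjoint sets $J_0,J_1\subseteq[\kappa_1\lambda]$ of size $\kappa_0\lambda$. In a regular unit, $J_\sigma$ is drawn uniformly from the unerased positions and $J_{1-\sigma}$ from the erased ones. Otherwise the two sets are drawn uniformly.
\item Let $\rho_i:=B_{\min J_i}$. Let $D$ be $B$ with $\rho_i$ added modulo $2$ to each entry in $J_i$, for $i=0,1$. Let $V:=(\mathbf Y,S,J_0,J_1)$, and let $v$ be the best guess of $\rho_\sigma$ from $(V,D,\sigma)$.
\end{itemize}
Note that $(S,D,J_0,J_1,\rho_0,\rho_1)$ determines $\mathbf X$.

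\begin{lem}\label{lem:unit}
The constants can be chosen so that for every integer $\lambda\ge1$:
\begin{enumerate}
\item Given $\mathbf X$, the triple $(J_0,J_1,\sigma)$ is uniform over all its possible values.
\item $\PP(v\ne\rho_\sigma)\le2^{-\lambda}$.
\item $H(S|\mathbf Y)+H(D|V)+1\le H(\mathbf X|\mathbf Y)+2^{-\lambda}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Under the two orders of a special pair, Bob's symbols $(y,y')$ have the laws $p(y|x)p(y'|x')$ and $p(y|x')p(y'|x)$. These laws agree on the diagonal, which has a mass $\eta>0$. They are distinct, so $\eta<1$, and conditioned on $y\ne y'$ their Bhattacharyya coefficient is some $\zeta<1$. Choose $\kappa_0$ with $\zeta^{\kappa_0}\le1/4$. By the Chernoff bound, we can then choose $\kappa_1\ge2\kappa_0$ and $\kappa_2$ so that a unit is irregular with probability at most $4^{-\lambda}$.

Given any $\mathbf X$ with enough special pairs, the positions are erased independently with probability $\eta$. Hence, given $(\mathbf X,\sigma)$, the law of $(J_0,J_1)$ is always invariant under permutations of the positions. This proves claim 1.

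Condition on $S$, the erasure pattern and $(J_0,J_1,\sigma)$ in a regular unit. Then $B$ is uniform. Given also $D$, the two values of $\rho_\sigma$ give opposite orders at $\kappa_0\lambda$ unerased positions. The guess therefore fails with probability at most $\zeta^{\kappa_0\lambda}\le4^{-\lambda}$, which gives claim 2.

The sets $J_0,J_1$ are drawn using only $(S,\mathbf Y)$, so
\[
H(\mathbf X|\mathbf Y)=H(S|\mathbf Y)+H(B|V)=H(S|\mathbf Y)+H(D|V)+H(\rho_0,\rho_1|V,D).
\]
In a regular unit, the entries of $B$ are independent given $V$, and the erased ones are uniform. Thus $\rho_{1-\sigma}$ is uniform given $(V,D)$, and the last term is at least $1-4^{-\lambda}$.
\end{IEEEproof}

Claim 3 is the reason that OTs cost almost no key. Each OT leaves Bob one bit of uncertainty, and using it makes Alice send exactly one bit $e'$, which by (P2) eventually removes that uncertainty.

Encode $S$ and $D$ with $d(\lambda)=\kappa_3\lambda$ bits each, for a constant $\kappa_3$, and put $M(\lambda):=(\lambda d(\lambda))^\beta$. The scheme is built from two operations.

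An \emph{$(m,\lambda)$-stage} takes $m$ fresh $\lambda$-units. Alice transfers the strings $S$ by Lemma~\ref{lem:transfer}, with side information $\mathbf Y$. Bob sends $(J_0,J_1)$ for each unit. Alice then transfers the strings $D$, with side information $V$, and Bob computes the bits $v$. Bob works with his estimates of $S$ and $D$, making default choices if they are impossible, and uses the same coins as in the ideal variables. The stage produces $m$ OTs. It consumes at most $(m+M(\lambda))/4$ OTs, all taken from the preceding stage. In a \emph{clear} stage, Alice sends $S$ and $D$ directly and no OTs are consumed.

In a \emph{settlement}, Bob announces the sum $\bar\tau$ of the integers $\tau$ of all pending transfers, using $O(\log n)$ bits. Alice sends a random matrix with $\bar\tau+\lambda$ rows, and its product with the concatenation of the strings $\Sigma$. Bob solves for his $\bar\tau$ unknown bits. The corresponding columns are linearly dependent with probability at most $2^{-\lambda}$. Alice also sends $\rho_0\oplus\rho_1$ once for each OT that will never be used.

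We may assume that $n$ is large, since the empty key covers the other cases. Set
\[
\lambda:=\lceil(a+2)\log n\rceil,\qquad M:=M(\lambda),\qquad \lambda':=\lceil2\log(\lambda M)\rceil,\qquad M':=M(\lambda').
\]
Alice draws a string $G$ of $\gamma=O(n)$ pad bits, enough for every execution. The scheme is as follows.
\begin{enumerate}
\item \emph{Warm-up.} Run a clear $(M',\lambda')$-stage. Continue with stages of precision $\lambda'$ and sizes $2M',4M',\dots$, until the size is at least $M$. Run one $(M,\lambda)$-stage and settle, keeping the OTs of this last stage. The \emph{record} consists of all strings $S,D$, all pad bits used, and the bits $\rho_0,\rho_1$ of all $\lambda'$-units. Alice sends a random matrix with $\lambda$ rows and its product with the record. Bob replies with one bit, saying whether this matches his copy.
\item If it does not match, \emph{discard} the warm-up and run a clear $(M,\lambda)$-stage on fresh samples.
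\item Run stages of precision $\lambda$ and sizes $2M,4M,\dots$, shortening the last so that less than one unit of samples is left. Settle. Alice sends all samples and pad bits that were unused or discarded.
\item Apply Lemma~\ref{lem:cost} to $A:=(X^n,G)$ with $s=2\lambda$.
\end{enumerate}
The warm-up is there to avoid the cost of a clear $(M,\lambda)$-stage, which would give a polylogarithmic gap.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A stage that follows one of size $m'$ needs at most $3m'/4$ OTs, so the supply suffices. The size condition of Lemma~\ref{lem:transfer} holds at both precisions for large $n$. There are $O(\log n)$ stages, so the number of rounds is $O(M\log n)=O((\log n)^{2\beta+1})$. Apart from the random matrices, steps 1 and 2 involve $O(\lambda M)$ samples, pad bits and message bits, and step 3 involves $O(n)$.

\emph{Reliability.} Call a stage \emph{retained} if it is not discarded. Let $\mathcal E$ be the event that Bob's copies of $S,D,\rho_0,\rho_1$ and the pad bits are correct in all retained stages. His copy of $\rho_\sigma$ is always $v$. Thus on $\mathcal E$, these stages have their ideal variables, their OTs are correct, and Bob knows $A$.

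A wrong record passes the test with probability at most $2^{-\lambda}$. Apart from this case, the first mistake that violates $\mathcal E$ occurs in the guess $v$ of a $\lambda$-unit, in a transfer of step 3, or in the last settlement. Until then the variables are ideal. By Lemmas~\ref{lem:transfer} and~\ref{lem:unit},
\begin{equation}
\PP(\mathcal E^c)=O(n2^{-\lambda}).\label{eq:rel}
\end{equation}
In the same way, Bob makes a mistake during the warm-up with probability $O(\lambda M2^{-\lambda'})=O(1/(\lambda M))$.

\emph{Secrecy.} Each transmission belongs to a finite alphabet determined by the earlier ones. Let $q(w)$ be the probability of $w$ when every transmission is drawn uniformly from its alphabet. Call a transmission \emph{free} if it is a random matrix, or a pair $(J_0,J_1)$ or bit $f'$ in a retained stage. Let $c(w)$ be the total length in bits of the other transmissions. To prove \eqref{eq:cost}, it suffices to bound its left side by the product of the reciprocal alphabet sizes of the free transmissions.

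Fix $\alpha$ and $w$. This fixes the retained stages, which we number $0,1,\dots$. Let $\Omega_j$ consist of Bob's samples and coins for stage $j$. Given $A=\alpha$, the variables $\Omega_j$ and the entries of the random matrices are independent. The event $\{W=w\}\cap\mathcal E$ implies that the matrices are those in $w$, and that for every $j$:
\begin{itemize}
\item[(i)] the ideal sets $(J_0,J_1)$ of stage $j$ are those in $w$;
\item[(ii)] the bits $\sigma$ of stage $j$ that are used in stage $j+1$ equal a fixed function of $(\alpha,w,\Omega_{j+1})$.
\end{itemize}
To see (ii), note that $(\alpha,w)$ determines all of Alice's variables and all the sets $J_0,J_1$. By claim 1 of Lemma~\ref{lem:transfer}, on $\mathcal E$ Bob's circuit inputs in stage $j+1$ are then functions of $(\alpha,w,\Omega_{j+1})$. Now apply (P1).

By claim 1 of Lemma~\ref{lem:unit}, for every value of $\Omega_{j+1}$, the probability of (i) and (ii) is the same. It is the product of the reciprocal alphabet sizes of the pairs $(J_0,J_1)$ of stage $j$ and the bits $f'$ of stage $j+1$. The variable $\Omega_0$ appears only in the conditions for $j=0$. Once it is integrated out, $\Omega_1$ appears only in those for $j=1$, and so on. This proves \eqref{eq:cost}.

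\emph{Length.} We bound the net cost $c(W)-\gamma$. Unused pad bits are sent, so they contribute zero. Attribute to each retained unit the one bit that Alice sends for its OT, which is either $e'$ or $\rho_0\oplus\rho_1$. Attribute to each transfer its $\tau$ bits of the settlement. Consider a stage with $m$ units that is not clear, evaluated on its ideal variables. By claim 4 of Lemma~\ref{lem:transfer} and claim 3 of Lemma~\ref{lem:unit}, its expected net cost is at most
\[
m\big(H(S|\mathbf Y)+H(D|V)+1\big)+20\le mH(\mathbf X|\mathbf Y)+21 .
\]
The clear stage of the warm-up costs $O(\lambda'M')=(\log\log n)^{O(1)}$. The rest of the settlements, the test and the leftover samples cost $O(\log n)$.

Suppose that the warm-up uses $n_0$ samples. Its ideal net cost then has mean at most $n_0H(X|Y)+O(\log n)$. A mistake in it changes the cost by $O(\lambda M)$, including step 2 and the sending of discarded data. This happens with probability $O(1/(\lambda M))$, so it adds $O(1)$ to the mean.

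Step 3 works on at most $n-n_0$ samples that are independent of the result of the test. Its ideal net cost therefore has mean at most $(n-n_0)H(X|Y)+O(\log n)$. Its actual cost differs only outside $\mathcal E$, and by $O(n)$. With \eqref{eq:rel}, we get
\[
\EE[c(W)]-\gamma\le nH(X|Y)+O(\log n).
\]
Since $H(A)=nH(X)+\gamma$ and $h_{\max}=O(n)$, Lemma~\ref{lem:cost} gives $\epsilon=O(n2^{-\lambda})\le n^{-a}$ and $\ell=nI(X;Y)-O(\log n)$.

\emph{Computation.} The table lists the low, middle and high indices for each coordinate of $S$ and $D$, at both precisions. A conditional probability within a unit is a ratio of sums over the $n^{O(1)}$ values of $\mathbf X$. The probabilities $\pi$ follow by the successive cancellation recursion \cite{arikan}. What remains is sampling subsets, arithmetic, circuit evaluation and linear algebra over $\mathbb F_2$, all of polynomial size.
\end{IEEEproof}

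\section{General Source Model}

We now show that Theorem~\ref{thm:main} has no analogue for arbitrary sources. For a random variable $T\ge0$, let
\[
\Phi_r(T):=\sup_{t_1,\dots,t_r\in\mathbb R}\EE\big[\max(\{0\}\cup\{t_i:t_i\le T\})\big].
\]
This is the most that can be kept on average when $T$ is rounded down to zero or to one of $r$ fixed levels.

\begin{thm}\label{thm:converse}
Let $T$ take values in $\{0,\dots,n\}$, with $n$ larger than an absolute constant. There is a finite source $(X,Y)$, jointly distributed with $T$, such that $\EE|\imath(X;Y)-T|\le2\log(n+1)+7$, and every scheme with $r\le n$ rounds has
\[
\ell\le\Phi_r(T)+12\log n+O(1),
\]
whatever its error probability. The implied constant is absolute.
\end{thm}

The idea is that the discussion is nearly the same as for independent inputs until one party has narrowed its value down to about $2^T$ candidates. The numbers of candidates must therefore be chosen without knowledge of $T$, and each of them limits the key length.

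\begin{IEEEproof}
Let $\delta:=n^{-2}$, $\Delta:=\lceil6\log n\rceil$, $m:=2^{n+\Delta}$ and $\Lambda:=2\delta^{-1}\ln m$. Then $\Lambda2^{-\Delta}\le\delta$. For $0\le t\le n$, there is a bipartite graph $E_t\subseteq[m]^2$ whose degrees all lie in $(1\pm\delta)2^{-t}m$, and which satisfies
\begin{equation}
|E_t\cap(\mathcal A\times\mathcal B)|\le(1+\delta)2^{-t}|\mathcal A||\mathcal B|+\Lambda(|\mathcal A|+|\mathcal B|)\label{eq:graph}
\end{equation}
for all $\mathcal A,\mathcal B\subseteq[m]$. To see this, include each edge independently with probability $2^{-t}$. The degree condition fails with probability at most $4me^{-n^2/3}$. A binomial variable with mean $\mu$ exceeds $(1+\delta)\mu+s$ with probability at most $e^{-\delta s}$. Hence \eqref{eq:graph} fails for some nonempty sets with probability at most $(\sum_{j\ge1}m^je^{-\delta\Lambda j})^2=(m-1)^{-2}$.

Let $P_t$ be uniform on $E_t$ and $Q$ be uniform on $[m]^2$. Given $T=t$, draw $(X,Y)$ from $P_t$, and call the resulting law $P$. Its marginals are at most $2/m$, so $\imath(X;Y)\ge T+\log p_T(T)-3$. By convexity, $I(X;Y)\le D(P\|Q)\le\EE[T]+1$. Together these give $\EE|\imath(X;Y)-T|\le2H(T)+7$, and hence the first claim.

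Let $f,g:[m]\to[0,2^{-t-\Delta}]$. Integrating \eqref{eq:graph} over their level sets, and using $|E_t|\ge(1-\delta)2^{-t}m^2$, we obtain
\begin{equation}
m^2\sum_{x,y}P_t(x,y)f(x)g(y)\le(1+3\delta)|f||g|+2\delta(|f|+|g|).\label{eq:mix}
\end{equation}

Fix a scheme, padded to exactly $r$ messages, and its ideal key. Take $T$ to be conditionally independent of them given $(X,Y)$. We also write $P_t,P,Q$ for the laws of the execution on these inputs. Independent inputs stay independent given the messages, so
\begin{equation}
P_t(x,y,w^i)=m^2P_t(x,y)\,Q(w^i)Q(x|w^i)Q(y|w^i).\label{eq:fact}
\end{equation}
For $0\le i\le r$, let $\theta_i:=-\log Q(X|W^i)$ if $i$ is odd, and $\theta_i:=-\log Q(Y|W^i)$ if $i$ is even. Let $\mathcal N_i(t)$ be the event that $\theta_j\ge t+\Delta$ for all $j\le i$. Given $W^i=w^i$, this event is a product set $\mathcal A\times\mathcal B$. Under $Q$ only the sender's posterior changes in a round. Hence $Q(x|w^i)\le2^{-t-\Delta}$ on $\mathcal A$, and $Q(y|w^i)\le2^{-t-\Delta}$ on $\mathcal B$.

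We use the following inequality twice. If $K_A$ and $K_B$ are independent given $W$ under a law $R$, then for $\kappa>0$,
\begin{equation}
\sum_{w,k}\min\big\{P(w)2^{-|k|},\ \kappa2^{|k|}R(W=w,K_A=K_B=k)\big\}\le\sqrt\kappa .\label{eq:test}
\end{equation}
This follows by bounding the minimum by the geometric mean and applying the Cauchy--Schwarz inequality in $k$ and then in $w$. The first entry of the minimum bounds $P(W=w,K=k)$, because $K$ is randomly-stopped given $W$.

First, each $\theta_i$ limits the key:
\begin{equation}
P(\mathcal M,\ |K|\ge\theta_i+s)\le2^{-s/2}.\label{eq:level}
\end{equation}
For odd $i$, let $R(x,y,w^i):=Q(x|w^i)P(y,w^i)$, and continue the execution according to the scheme. Then $P\le2^{\theta_i}R$ pointwise, and $K_A,K_B$ are independent given $W$ under $R$. Now apply \eqref{eq:test} with $\kappa=2^{-s}$. Even $i$ is symmetric.

Second, the key is short on $\mathcal N_r(T)$. Apply \eqref{eq:mix} and \eqref{eq:fact} to $f(x)=Q(x,K_A=k|w)\ind\{x\in\mathcal A\}$ and the corresponding $g$. This gives
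\[
P_t(w,\,K_A=K_B=k,\,\mathcal N_r(t))\le2Q(w,K_A=K_B=k)+2\delta\big(Q(w,K_A=k)+Q(w,K_B=k)\big).
\]
Average over $t$, and use \eqref{eq:test} with $R=Q$ and $\kappa=2^{1-\Delta}$, to get
\begin{equation}
P(\mathcal M,\ |K|\ge\Delta,\ \mathcal N_r(T))\le2^{(1-\Delta)/2}+4\delta.\label{eq:none}
\end{equation}

Let $\Theta(t)$ be the first $\theta_i$ below $t+\Delta$, or zero if there is none:
\[
\Theta(t):=\sum_{i=1}^r\theta_i\ind\{\theta_i<t+\Delta\}\ind\{\mathcal N_{i-1}(t)\}.
\]
By \eqref{eq:level} and \eqref{eq:none}, $P(\mathcal M,\,|K|>\Theta(T)+\Delta)=O(n^{-2})$. By \eqref{eq:level} with $\theta_0=\log m$, the part of $|K|\ind\{\mathcal M\}$ above $\log m$ has mean at most $3$. Therefore
\begin{equation}
\ell\le\EE_P[\Theta(T)]+\Delta+O(1).\label{eq:ell}
\end{equation}

Finally, we replace $P_t$ by $Q$ in the $i$-th term of $\Theta(t)$. For odd $i$, fix $w^{i-1}$, let $\mathcal A\times\mathcal B$ describe $\mathcal N_{i-1}(t)$, and apply \eqref{eq:mix} to
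\[
f(x)=Q(x|w^{i-1})\ind\{x\in\mathcal A\}\frac{\EE[\theta_i\ind\{\theta_i<t+\Delta\}\mid x,w^{i-1}]}{\log m},\qquad
g(y)=Q(y|w^{i-1})\ind\{y\in\mathcal B\}.
\]
The conditional expectation is over Alice's next message, so it does not depend on the input law. By \eqref{eq:fact}, the mean of the term under $P_t$ exceeds its mean under $Q$ by at most $7\delta\log m$. Even $i$ is symmetric. Since $r\delta\log m=O(1)$,
\[
\EE_P[\Theta(T)]\le\EE_Q\Big[\sum_tp_T(t)\Theta(t)\Big]+O(1)\le\Phi_r(T)+\Delta+O(1).
\]
The last step uses the levels $t_i=\theta_i-\Delta$ for each outcome under $Q$. Substituting in \eqref{eq:ell} completes the proof.
\end{IEEEproof}

\begin{cor}\label{cor:rounds}
There are sources with arbitrarily large mutual information $I$ for which a gap $O(\log I)$ requires $\Omega(I/\log I)$ rounds. Moreover, fix a finite $p_{X,Y}$ whose information density has positive variance. For large $n$ there is a source whose information density can be coupled to $\imath(X^n;Y^n)$ within $O(\log n)$ in mean, and for which a gap $O(\log n)$ requires $\Omega(\sqrt n/\log n)$ rounds.
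\end{cor}
\begin{IEEEproof}
Let $p^*:=\max_tp_T(t)$. For any $r$ levels and any integer $s\ge0$, rounding down loses less than $s$ with probability at most $(r+1)sp^*$. Taking $s=\lfloor1/(2(r+1)p^*)\rfloor$ gives $\EE[T]-\Phi_r(T)\ge s/2$. So the source of Theorem~\ref{thm:converse} has a gap of at least
\[
\frac1{4(r+1)p^*}-O(\log n).
\]
For the first claim, take $T$ uniform on $\{0,\dots,n\}$, so that $I=n/2+O(\log n)$. For the second, take $T=\max\{\lfloor\imath(X^n;Y^n)\rfloor,0\}$, which is at most $O(n)$. Hoeffding's inequality gives $\EE|T-\imath(X^n;Y^n)|=O(1)$, and the Berry--Esseen theorem gives $p^*=O(n^{-1/2})$.
\end{IEEEproof}

\section{Conclusion}

For finite memoryless sources, polylogarithmically many rounds give a key within a logarithmic gap of the mutual information. Other sources with nearly the same information spectrum can require polynomially many. The exponent $C$ in our proof is large and has not been optimized. We do not know whether a constant number of rounds can give a gap $o(\sqrt n)$ for the binary symmetric source, or what happens when the eavesdropper has side information.

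\appendices
\section{Proof of Lemma~\ref{lem:polar}}

We follow the two-phase argument of \cite{gx}. For a uniformly random index $i$, the value $Z_i$ is obtained from $Z(U|V)$ in $t=\log b$ steps. In each step an independent fair coin replaces the current value $z$ by either $z^2$ or a value $z^-$ with
\[
z\sqrt{2-z^2}\le z^-\le2z-z^2 .
\]
The recursion and the upper bound are in \cite{arikan}. For the lower bound, $z^-=\EE\sqrt{\xi_1^2+\xi_2^2-\xi_1^2\xi_2^2}$, where $\xi_1,\xi_2$ are independent copies of the variable whose mean defines $z$. This function is convex in each argument, so Jensen's inequality applies.

Let $\phi(z):=\sqrt{z(1-z)}$. We have $1-(z^-)^2\le(1-z^2)^2$ and $z^-\ge z$, so $1-z^-\le(1-z)^2(1+z)$. Therefore
\[
\frac{\phi(z^2)+\phi(z^-)}2\le\psi(z)\phi(z),\qquad \psi(z):=\frac{\sqrt{1+z}}2\Big(\sqrt z+\sqrt{(2-z)(1-z)}\Big).
\]
The Cauchy--Schwarz inequality gives $\psi(z)^2\le1-z^2(1-z)/2$, and $\psi(0)=\psi(1)=2^{-1/2}$. Hence $\psi^*:=\max_{[0,1]}\psi<1$.

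Choose $t_2=O(\log(\lambda/\delta))$ so that $t_2$ fair coins show at least $\log\lambda$ heads with probability at least $1-\delta/2$. Choose $t_1=O(\log(\lambda/\delta))$ so that $2^{t_2+2}(\psi^*)^{t_1}\le\delta/2$. Since $\min\{z,1-z^2\}\le2\phi(z)$, Markov's inequality shows that after $t_1$ steps, one of $z$ and $1-z^2$ is at most $2^{-t_2-1}$, except with probability $\delta/2$.

Call that quantity $y$ and follow it for $t_2$ more steps. In each step, one outcome of the coin makes it at most $y^2$, and the other makes it at most $2y$. Consider $\log(1/y)$ minus the number of remaining steps. It starts at $1$ or more, never decreases, and at least doubles in each step of the first kind. Except with probability $\delta/2$, it ends at $\lambda$ or more, and then the index is low or high. So $b=2^{t_1+t_2}$ has the required properties.

\end{document}
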